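\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\xb}{\bar x}
\newcommand{\dF}{\partial_{\rm F}}
\newcommand{\dL}{\partial_{\rm L}}
\newcommand{\Fs}[1]{F^{\langle #1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gi}{\gamma_{\rm init}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
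\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Gradient Mapping-type Characterization of Fr\'echet Stationarity beyond Regular Proximal Terms and Applications to Proximal Variable Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be locally Lipschitz continuous and lower regular. Kume and Yamada characterized Fr\'echet stationarity of $F+\phi$ through a gradient mapping-type measure when $\phi$ is prox-regular and has an outer semicontinuous subdifferential. We give a characterization that needs neither hypothesis. It holds wherever $\phi$ is lower regular. It also holds for an arbitrary lower semicontinuous prox-bounded $\phi$ wherever there is at most one limiting multiplier, which for semialgebraic data-fitting problems is the case at all points for almost all data. Two multipliers can already destroy it. The main tool is a quantitative sum rule for Fr\'echet subgradients. As a first application, we show that all cluster points of the proximal variable smoothing algorithm of Kume and Yamada, and not only those of special subsequences, are Fr\'echet stationary under lower regularity alone. As a second application, we add deterministic corrector steps, which extend this guarantee to irregular $\phi$ at cluster points with a unique multiplier. An example shows that the uncorrected algorithm can fail at such points.
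\end{abstract}

\noindent\textbf{Keywords:} stationarity measure, Fr\'echet stationarity, sum rule, variable smoothing, rank and sparsity constraints

\noindent\textbf{MSC Classification:} 49J52, 49J53, 65K10, 90C26

\section{Introduction}\label{sec:intro}
A stationarity measure is useful for an iterative method only if its decay along the iterates says something about their limit. For a smooth cost function, continuity of the gradient settles this point. For a nonsmooth one, a measure can tend to zero along a sequence whose limit still admits a direction of linear descent. The absence of such directions is Fr\'echet stationarity (F-stationarity).

We study F-stationarity for the problem
\begin{equation}\label{eq:problem}
\mathop{\rm minimize}_{x\in\X}\ J(x):=F(x)+\phi(x)
\end{equation}
on a Euclidean space $\X$, in the setting of Kume and Yamada~\cite{KY}.

\begin{assumption}[Standing assumption]\label{as:basic}\leavevmode
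\begin{enumerate}[label=(\alph*),nosep]
\item $J$ is bounded below.
\item $F:\X\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, has convex domain, and is locally Lipschitz continuous on $U:=\operatorname{int}\dom F\supset\dom\phi$.
\item $\phi:\X\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and prox-bounded with threshold $\gamma_\phi\in(0,+\infty]$.
\end{enumerate}
\end{assumption}

Write $\dF$ and $\dL$ for the Fr\'echet and limiting subdifferentials. The measure of~\cite{KY} is
\[
\M^{F,\phi}_\gamma(x):=\inf\bigl\{\|x-q\|/\gamma\ \big|\ v\in\dL F(x),\ q\in\prox_{\gamma\phi}(x-\gamma v)\bigr\}.
\]
By \cite[Thms.~3.15 and 3.16]{KY}, a point $\xb\in\dom\phi$ is F-stationary exactly when $\M^{F,\phi}_{\gamma_n}(x_n)$, or its analogue for a smoothing of $F$, has lower limit zero for some $x_n\to\xb$ and some stepsizes $\gamma_n\le\tilde\gamma<\gamma_\phi$. These theorems assume that $F$ is lower regular, that $\phi$ is prox-regular, and that $\dL\phi$ is outer semicontinuous. A general $\phi$ is allowed in \cite[Thm.~3.14]{KY}, but there $F$ must have a locally Lipschitz gradient. Thus a nonsmooth loss under a rank, cardinality or complementarity constraint is covered by neither result.

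We replace both settings by one pointwise condition. It involves the set of \emph{multipliers}
\[
\Lambda(\xb):=\dL F(\xb)\cap\bigl(-\dL\phi(\xb)\bigr).
\]

\begin{assumption}[Condition at a point $\xb\in\dom\phi$]\label{as:point}
$F$ is lower regular at $\xb$, and at least one of the following holds:
\begin{enumerate}[nosep]
\item[(R)] $\phi$ is lower regular at $\xb$;
\item[(U)] $\Lambda(\xb)$ has at most one element.
\end{enumerate}
\end{assumption}

\begin{remark}[On Assumption~\ref{as:point}]
Prox-regularity of $\phi$ implies (R), and continuous differentiability of $F$ implies (U). Condition (R) also admits $-|t|^{3/2}$, which is not prox-regular. It admits the function equal to $t$ for $t\le0$ and to $1$ for $t>0$, whose subdifferential is not outer semicontinuous. Condition (U) allows $F$ to be nonsmooth and $\phi$ to be irregular at the same point.
\end{remark}

Our analytical results, proved in Section~\ref{sec:measure}, are the following.
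\begin{enumerate}
\item Under Assumption~\ref{as:point}, $\xb$ is F-stationary if and only if
\[
\lim_{\gamma\searrow0}\ \liminf_{n\to\infty}\M_\gamma^{F,\phi}(x_n)=0\quad\text{for some }x_n\to\xb,
\]
and the same holds for the smoothed measure (Theorem~\ref{th:main}). Case (U) rests on a quantitative sum rule that needs no regularity (Theorem~\ref{th:sum}).
\item The single-limit characterization of~\cite{KY} holds at $\xb$ for all lower regular $F$ if and only if $\phi$ is lower regular and $\dL\phi$ is outer semicontinuous at $\xb$ (Theorem~\ref{th:single}). So prox-regularity can be weakened there, but any further extension requires a different limit condition.
\item For semialgebraic data-fitting problems and almost all data, (U) holds at every point (Proposition~\ref{pr:generic}).
\end{enumerate}

Section~\ref{sec:alg} turns to the proximal variable smoothing algorithm of~\cite{KY}. Under the three hypotheses above, \cite[Thm.~5.3]{KY} gives F-stationarity of the cluster points of those subsequences on which the measure vanishes. For the same algorithm we prove, under Assumption~\ref{as:basic} alone, that \emph{every} cluster point has a multiplier. It is therefore F-stationary in case (R). After corrector steps are added, it is F-stationary in case (U) too (Theorem~\ref{th:alg}). In particular, robust recovery over the full set of matrices of rank at most $r$ is covered for almost all data.

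For smooth $F$ and irregular $\phi$, F-stationarity of cluster points is known from \cite{TSP,Pau,OW,YI}. We use the idea of Olikier and Waldspurger~\cite{OW} that a step of suitable fixed size detects a descent direction from all nearby points. For nonsmooth $F$, variable smoothing methods were studied in, e.g., \cite{BW,LX}. Their whole-sequence convergence was recently obtained under Kurdyka--\L ojasiewicz assumptions and restrictions on the smoothing parameters, with $\phi$ convex or absent \cite{Tao,XLP}. The splitting methods of~\cite{AS} assume locally Lipschitz, Clarke regular components. Directional stationarity of irregular, locally Lipschitz objectives can be reached by exploring active pieces~\cite{PRA} or random directions~\cite{GH}. Our corrector does neither, and accesses $\phi$ only through its values and its proximity operator. We know of no earlier F-stationarity guarantee of this kind for nonsmooth $F$ and general $\phi$.

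Section~\ref{sec:prelim} collects preliminaries, Section~\ref{sec:end} concludes, and Appendix~\ref{app} states the facts quoted from the literature.

\smallskip\noindent\textbf{Notation.} $B(x,r)$ is the \emph{closed} ball, $[t]_+:=\max\{t,0\}$, and $\dist(x,\emptyset):=+\infty$. The set $\prox_{\gamma\phi}(x)$ consists of the minimizers of $\phi+\|\cdot-x\|^2/(2\gamma)$.

\section{Preliminaries on nonsmooth analysis}\label{sec:prelim}

\begin{definition}[Subdifferentials and stationarity; see \cite{RW}]
Let $\psi$ be proper and lower semicontinuous, and let $x\in\dom\psi$. We write $u\in\dF\psi(x)$ if $\psi(y)\ge\psi(x)+\ip{u}{y-x}-o(\|y-x\|)$ as $y\to x$. We write $u\in\dL\psi(x)$ if $u=\lim u_k$ for some $u_k\in\dF\psi(x_k)$ with $x_k\to x$ and $\psi(x_k)\to\psi(x)$. The function $\psi$ is \emph{lower regular} at $x$ if $\dF\psi(x)=\dL\psi(x)$. The mapping $\dL\psi$ is \emph{outer semicontinuous} at $x$ if every limit of $u_k\in\dL\psi(x_k)$ with $x_k\to x$ lies in $\dL\psi(x)$. A point $x$ is \emph{F-stationary} for \eqref{eq:problem} if $0\in\dF J(x)$.
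\end{definition}

\begin{definition}[Smoothing function]\label{df:smooth}
A family of $C^1$ functions $\Fs{\mu}:U\to\R$, $0<\mu\le\tilde\mu<+\infty$, is a \emph{smoothing function} of $F$ if the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Fs\mu\to F$ pointwise as $\mu\searrow0$, and there is $\kappa>0$ such that $0\le\Fs{\mu'}-\Fs\mu\le\kappa(\mu-\mu')$ whenever $\mu'\le\mu$. In particular, $0\le F-\Fs\mu\le\kappa\mu$.
\item For each compact convex $K\subset U$ there is $\varpi_K>0$ such that every $\nabla\Fs\mu$ is $(\varpi_K/\mu)$-Lipschitz on $K$.
\item If $x_n\to x\in U$ and $\mu_n\to0$, then all cluster points of $\nabla\Fs{\mu_n}(x_n)$ lie in $\dL F(x)$.
\end{enumerate}
We put $\Fs0:=F$. If no smoothing function is given, only $\mu=0$ is considered.
\end{definition}

Condition (c) is the usual gradient consistency~\cite{Chen}. The smoothing functions of \cite[Def.~3.5]{KY}, for which (b) is global, satisfy this definition once $\mu$ is restricted to an interval $(0,\tilde\mu]$. The next lemma is a local form of \cite[Lemma~3.7]{KY}.

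\begin{lemma}[Bounded gradients]\label{lm:grad}
For compact $K\subset U$, the norms $\|\nabla\Fs\mu(x)\|$ are bounded over $x\in K$ and $\mu\in(0,\tilde\mu]$.
\end{lemma}
\begin{proof}
Choose $r>0$ with $K':=\operatorname{conv}K+B(0,r)\subset U$, and let $L$ be a Lipschitz constant of $F$ on $K'$. Apply the descent lemma to a step of length $t=r\mu/\tilde\mu$ from $x$ along $-\nabla\Fs\mu(x)$. This gives $t\|\nabla\Fs\mu(x)\|\le Lt+\kappa\mu+\varpi_{K'}t^2/(2\mu)$. Divide by $t$.
\end{proof}

For $\gamma\in(0,\gamma_\phi)$ and $z,v\in\X$, put
\[
E_\gamma(z,v):=\min_{q\in\X}\Bigl(\phi(q)+\ip{v}{q-z}+\frac{\|q-z\|^2}{2\gamma}\Bigr),
\qquad P_\gamma(z,v):=\prox_{\gamma\phi}(z-\gamma v).
\]
The minimum is attained exactly on $P_\gamma(z,v)$, and $E_\gamma(z,v)\le\phi(z)$. For $x\in\dom\phi$, the slope of $\phi+\ip{v}{\cdot}$ at $x$ is
\[
\sigma(x,v):=\limsup_{y\to x,\ y\ne x}\frac{[\phi(x)-\phi(y)-\ip{v}{y-x}]_+}{\|y-x\|}\in[0,+\infty].
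\]
Thus $\sigma(x,v)=0$ if and only if $-v\in\dF\phi(x)$, and $\sigma(x,v)\le\|v+u\|$ for every $u\in\dF\phi(x)$. Parts (c) and (d) below are versions of standard relations between slopes and Moreau envelopes; cf.\ \cite[Sect.~3.1]{AGS}.

\begin{lemma}[Estimates for proximal steps]\label{lm:prox}
Fix $\tilde\gamma\in(0,\gamma_\phi)$. Let $\gamma\in(0,\tilde\gamma]$ and $x\in\dom\phi$.
\begin{enumerate}[label=(\alph*)]
\item If $q\in P_\gamma(z,v)$, then $u:=(z-q)/\gamma-v\in\dF\phi(q)$, and for all $z'$,
\[E_\gamma(z',v)\le E_\gamma(z,v)+\ip{u}{z'-z}+\|z'-z\|^2/(2\gamma).\]
\item For each $C>0$ there is $C'>0$, independent of $\gamma$, such that $\|q-z\|\le C'\sqrt\gamma$ whenever $q\in P_\gamma(z,v)$ and $\max\{\|z\|,\|v\|,E_\gamma(z,v)\}\le C$.
\item $\limsup_{\gamma\searrow0}\ \sup_{q\in P_\gamma(x,v)}\|q-x\|/\gamma\le2\sigma(x,v)$.
\item If $0<s<\sigma(x,v)$ and $\rho\in(0,1)$, then $E_\gamma(x,v)<\phi(x)-\rho s^2\gamma/2$ for infinitely many $\gamma$ of the form $\rho^l\tilde\gamma$, $l\in\mathbb N$.
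\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inclusion is Fermat's rule. For the inequality, use $q$ as a competitor in $E_\gamma(z',v)$.

(b) Take $\gamma'\in(\tilde\gamma,\gamma_\phi)$ and put $d=\|q-z\|$. Since $\phi(q)+d^2/(2\gamma')\ge E_{\gamma'}(z,0)$, we have
\[(1-\tilde\gamma/\gamma')\,d^2/(2\gamma)\le C-E_{\gamma'}(z,0)+Cd.\]
By Fact~\ref{ft:prox}, $E_{\gamma'}(\cdot,0)$ is bounded on $B(0,C)$. Hence $d$ is bounded, and then so is $d^2/\gamma$.

(c) We have $\|q-x\|^2/(2\gamma)\le\phi(x)-\phi(q)-\ip{v}{q-x}$, and $q\to x$ uniformly by (b).

(d) There are points $y$ with $t:=\|y-x\|>0$ arbitrarily small and $\phi(y)+\ip{v}{y-x}<\phi(x)-st$. Choose $\gamma=\rho^l\tilde\gamma\in[t/s,\,t/(\rho s))$. Then $E_\gamma(x,v)-\phi(x)<-st+t^2/(2\gamma)\le-st/2<-\rho s^2\gamma/2$.
\end{proof}

\section{Gradient mapping-type stationarity measure}\label{sec:measure}
In this section $\xb\in\dom\phi$. Assumption~\ref{as:point} is imposed only where stated.

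\subsection{Multipliers and stationarity}

\begin{lemma}[Approximate multipliers]\label{lm:mult}
For each $\eps>0$ there is $\delta>0$ with $B(\xb,\delta)\subset U$ and the following property. If $z,q\in B(\xb,\delta)$, $\mu\in[0,\delta]$, and
\[
\phi(q)\le\phi(\xb)+\delta,\qquad a\in\dL\Fs\mu(z),\qquad u\in\dF\phi(q),\qquad\|a+u\|\le\delta,
\]
then $\dist(-u,\Lambda(\xb))<\eps$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(z_k,q_k,\mu_k,a_k,u_k)$ with $\delta_k\to0$. By Lemma~\ref{lm:grad}, Definition~\ref{df:smooth}(c) and Fact~\ref{ft:sub}, a subsequence of $(a_k)$ converges to some $a\in\dL F(\xb)$. Along it $u_k\to-a$. Lower semicontinuity gives $\phi(q_k)\to\phi(\xb)$, so $-a\in\dL\phi(\xb)$. Thus $-u_k\to a\in\Lambda(\xb)$, a contradiction.
\end{proof}

For $v\in\Lambda(\xb)$, define
\begin{equation}\label{eq:DW}
D:=\max_{v'\in\Lambda(\xb)}\|v'-v\|,\qquad W:=\max_{v'\in\dL F(\xb)}\|v'-v\|,\qquad\Gamma(\xb,v):=D(2W-D).
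\end{equation}
Then $D\le W$ and $0\le\Gamma(\xb,v)\le2\diam\Lambda(\xb)\diam\dL F(\xb)$. In particular, $\Gamma(\xb,v)=0$ under (U).

\begin{theorem}[Quantitative Fr\'echet sum rule]\label{th:sum}
Let $\xb$ be F-stationary. Then $\Lambda(\xb)\neq\emptyset$, and
\begin{equation}\label{eq:sum}
\sigma(\xb,v)^2\le\Gamma(\xb,v)\qquad\text{for all }v\in\Lambda(\xb).
\end{equation}
If $\Lambda(\xb)=\{v\}$, then $-v\in\dF\phi(\xb)$ and $v\in\dF F(\xb)$.
\end{theorem}

The last assertion is related to strong stationarity under strict constraint qualifications for complementarity and disjunctive programs \cite{SS,BG}. The proof uses the decoupling penalty familiar from fuzzy sum rules~\cite{BZ}, and estimates its optimal value through the multipliers.

\begin{proof}
Fact~\ref{ft:sub} gives $\Lambda(\xb)\ne\emptyset$. Fix $v\in\Lambda(\xb)$ and $\eps>0$. Take $\delta\le\eps$ as in Lemma~\ref{lm:mult}, so small that $F-\ip{v}{\cdot}$ is $(W+\eps)$-Lipschitz on $B(\xb,\delta)$. By F-stationarity there is $r\in(0,\delta]$ such that $J\ge J(\xb)-\frac\delta2\|\cdot-\xb\|$ on $B:=B(\xb,r)$. For $\gamma>0$, let $(z,q)$ minimize the lower semicontinuous function
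\[
\Psi_\gamma(z,q):=F(z)+\phi(q)+\ip{v}{q-z}+\frac{\|q-z\|^2}{2\gamma}+\delta\|z-\xb\|
\]
over $B\times B$, and put $d=\|q-z\|$. Since $F(z)+\ip{v}{q-z}\ge F(q)-(W+\eps)d$, we get
\begin{equation}\label{eq:Psi}
J(\xb)\ge\Psi_\gamma(z,q)\ge J(\xb)+\frac\delta2\|q-\xb\|-(W+2\eps)d+\frac{d^2}{2\gamma}.
\end{equation}
As $\gamma\searrow0$, it follows that $d$, $\|q-\xb\|$ and $\|z-\xb\|$ are $O(\gamma)$. The first inequality then gives $\phi(q)\le\phi(\xb)+O(\gamma)$.

For all small $\gamma$, both $z$ and $q$ are therefore interior to $B$. Optimality in $q$ gives $u:=(z-q)/\gamma-v\in\dF\phi(q)$. Optimality in $z$ and Fact~\ref{ft:sub} give $a\in\dL F(z)$ with $\|a+u\|\le\delta$. By Lemma~\ref{lm:mult},
\[d/\gamma=\|-u-v\|\le D+\eps.\]
The function $t\mapsto(W+2\eps)t-t^2/2$ increases on $[0,D+\eps]$. Hence \eqref{eq:Psi} yields, for all small $\gamma$,
\[
\min_{B\times B}\Psi_\gamma\ge J(\xb)-\gamma s_\eps^2/2,\qquad s_\eps:=\sqrt{(D+\eps)(2W-D+3\eps)}.
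\]
For $y\ne\xb$ close to $\xb$, take $\gamma=\|y-\xb\|/s_\eps$ and evaluate $\Psi_\gamma$ at $(\xb,y)$ and at $(y,\xb)$. We obtain
\begin{align*}
\phi(y)-\phi(\xb)+\ip{v}{y-\xb}&\ge-s_\eps\|y-\xb\|,\\
F(y)-F(\xb)-\ip{v}{y-\xb}&\ge-(s_\eps+\eps)\|y-\xb\|.
\end{align*}
Since $s_\eps^2\to\Gamma(\xb,v)$ as $\eps\searrow0$, all assertions follow.
\end{proof}

\subsection{Stationarity characterization via an iterated limit}

\begin{theorem}[Characterization of F-stationarity]\label{th:main}
Let Assumption~\ref{as:point} hold at $\xb$. The following conditions are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item $\xb$ is F-stationary.
\item $0\in\dL F(\xb)+\dF\phi(\xb)$.
\item $\lim_{\gamma\searrow0}\M_\gamma^{F,\phi}(\xb)=0$.
\item $\lim_{\gamma\searrow0}\liminf_{n\to\infty}\M_\gamma^{F,\phi}(x_n)=0$ for some $x_n\to\xb$ in $U$.
\end{enumerate}
For any smoothing function of $F$, they are also equivalent to
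\begin{enumerate}[label=(\roman*),start=5,nosep]
\item $\lim_{\gamma\searrow0}\liminf_{n\to\infty}\M_\gamma^{\Fs{\mu_n},\phi}(x_n)=0$ for some $x_n\to\xb$ in $U$ and some positive $\mu_n\searrow0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): By Theorem~\ref{th:sum} there is $v\in\Lambda(\xb)$. We have $-v\in\dF\phi(\xb)$, by definition under (R) and by the same theorem under (U).

(ii)$\Rightarrow$(i): Use $\dL F(\xb)=\dF F(\xb)$ and Fact~\ref{ft:sub}.

(ii)$\Rightarrow$(iii), (iv), (v): Take $v\in\dL F(\xb)$ with $\sigma(\xb,v)=0$. By Lemma~\ref{lm:prox}(c),
\[\omega(\gamma):=\sup_{q\in P_\gamma(\xb,v)}\|q-\xb\|/\gamma\to0.\]
This proves (iii), and (iv) with $x_n=\xb$. Since $v\in\dF F(\xb)$, the point $\xb$ is a strict local minimizer of $F-\ip{v}{\cdot}+\eps\|\cdot-\xb\|$ for each $\eps>0$. By uniform convergence, $\Fs\mu-\ip{v}{\cdot}+\eps\|\cdot-\xb\|$ has local minimizers that tend to $\xb$ as $\mu\searrow0$. At these, $\|\nabla\Fs\mu-v\|\le\eps$. A diagonal choice gives $x_n\to\xb$ and $\mu_n\searrow0$ with $\nabla\Fs{\mu_n}(x_n)\to v$. By Fact~\ref{ft:prox}, the lower limit in (v) is at most $\omega(\gamma)$.

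(iv) or (v)$\Rightarrow$(iii): We argue as in \cite[Thm.~3.10(a)]{KY}, with $\mu_n=0$ in case (iv). Fix $\gamma\in(0,\gamma_\phi)$. Any sequences $a_n\in\dL\Fs{\mu_n}(x_n)$ and $q_n\in P_\gamma(x_n,a_n)$ are bounded. Their joint cluster points $(a,q)$ satisfy $a\in\dL F(\xb)$ and $q\in P_\gamma(\xb,a)$. So $\M^{F,\phi}_\gamma(\xb)$ is at most the lower limit in question.

(iii)$\Rightarrow$(ii): Choose $v_\gamma\in\dL F(\xb)$ and $q_\gamma\in P_\gamma(\xb,v_\gamma)$ with $\|q_\gamma-\xb\|=o(\gamma)$. Then $\phi(q_\gamma)\le\phi(\xb)+o(\gamma)$. Lemmas~\ref{lm:prox}(a) and~\ref{lm:mult} give $\dist(v_\gamma,\Lambda(\xb))\to0$. In particular $\Lambda(\xb)\neq\emptyset$, which proves (ii) under (R).

Under (U), we have $\Lambda(\xb)=\{v\}$ and $v_\gamma\to v$. Let $G$ bound the norms in $\dL F(\xb)$, and put $\eta(\gamma):=\sup_{0<\gamma'\le\gamma}\|q_{\gamma'}-\xb\|/\gamma'$. Using $q_\gamma$ as a competitor for $q_{\gamma/2}$ gives
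\[
\phi(q_{\gamma/2})\le\phi(q_\gamma)+\bigl(2G\eta(\gamma)+\eta(\gamma)^2\bigr)\gamma.
\]
Sum this over $\gamma,\gamma/2,\gamma/4,\dots$. Since $\eta$ is nondecreasing with $\eta(0+)=0$, lower semicontinuity gives
\[\phi(\xb)\le\liminf_{k\to\infty}\phi(q_{\gamma/2^k})\le\phi(q_\gamma)+o(\gamma).\]
Consequently $E_\gamma(\xb,v_\gamma)\ge\phi(\xb)-o(\gamma)$. Fix $\eps>0$, and use $y\neq\xb$ as a competitor with $\gamma=\|y-\xb\|/\eps$. As $y\to\xb$, we get
\[
\phi(y)+\ip{v}{y-\xb}\ge\phi(\xb)-\bigl(\eps/2+o(1)\bigr)\|y-\xb\|.
\]
Since $\eps$ is arbitrary, $-v\in\dF\phi(\xb)$.
\end{proof}

\begin{remark}[Two multipliers are too many]\label{rm:two}
Following \cite[Rem.~3.4]{KY}, take $F=|\cdot|$ and $\phi=-|\cdot|$ on $\R$. The origin is F-stationary and $\Lambda(0)=\{-1,1\}$, but $\M_\gamma^{F,\phi}(0)=1$ for all $\gamma$. For $v=1$ we have $\sigma(0,v)=D=W=2$, so \eqref{eq:sum} holds with equality.
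\end{remark}

We next determine the exact range of the single-limit condition of~\cite{KY}. Fix $\tilde\gamma\in(0,\gamma_\phi)$, and consider
\begin{equation}\label{eq:single}
\liminf_{n\to\infty}\M_{\gamma_n}^{\Fs{\mu_n},\phi}(x_n)=0\quad\text{for some }x_n\to\xb\text{ in }U\text{ and }\gamma_n\in(0,\tilde\gamma].
\end{equation}
In its \emph{plain form} $\mu_n\equiv0$. In its \emph{smoothed form} it is required for some positive $\mu_n\searrow0$.

\begin{theorem}[Exact range of the single-limit characterization]\label{th:single}
Let $\phi$ satisfy Assumption~\ref{as:basic}(c). For either form of \eqref{eq:single}, the following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item Condition \eqref{eq:single} is equivalent to F-stationarity of $\xb$ for every $F$ that satisfies Assumption~\ref{as:basic} and is lower regular at $\xb$ (and, in the smoothed form, for every smoothing function).
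\item $\phi$ is lower regular at $\xb$, and $\dL\phi$ is outer semicontinuous at $\xb$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i): F-stationarity implies \eqref{eq:single} by Theorem~\ref{th:main} and a diagonal choice. Conversely, \eqref{eq:single} gives, along a subsequence, $a_n\in\dL\Fs{\mu_n}(x_n)$ and $q_n\in P_{\gamma_n}(x_n,a_n)$ with $(x_n-q_n)/\gamma_n\to0$ and $a_n\to a\in\dL F(\xb)$. Then $q_n\to\xb$. Lemma~\ref{lm:prox}(a) and (ii) give $-a\in\dF\phi(\xb)$, so $\xb$ is F-stationary.

(i)$\Rightarrow$(ii): Let $u$ be a limit of limiting subgradients of $\phi$ at points tending to $\xb$. It suffices to show $u\in\dF\phi(\xb)$. There are $x_n\to\xb$ and $u_n\in\dF\phi(x_n)$ with $u_n\to u$. Put $F(x)=-\ip{u}{x-\xb}+\|x-\xb\|^2/\tilde\gamma$ and $\Fs\mu=F$. Assumption~\ref{as:basic} holds, and $\sigma(x_n,\nabla F(x_n))\le\|\nabla F(x_n)+u_n\|\to0$. By Lemma~\ref{lm:prox}(c), \eqref{eq:single} holds with sufficiently small $\gamma_n$. Hence $0\in\dF J(\xb)=-u+\dF\phi(\xb)$.
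\end{proof}

\subsection{Generic uniqueness of the multiplier}
Consider the data-fitting model
\begin{equation}\label{eq:fit}
F=h+g(S(\cdot)-b),\qquad b\in\R^m.
\end{equation}
Here $h:\X\to\R$ and $S:\X\to\R^m$ have locally Lipschitz derivatives, and $g:\R^m\to\R$ is Lipschitz and weakly convex. By \cite[Thm.~10.6]{RW}, $F$ is lower regular and $\dL F(x)=\nabla h(x)+S'(x)^*\dL g(S(x)-b)$. For small $\mu$, the Moreau envelope of $g$ has a bounded, $O(1/\mu)$-Lipschitz gradient, which is a subgradient of $g$ at distance $O(\mu)$. Substituting this envelope for $g$ gives a smoothing function; see \cite{BW} and \cite[Exm.~3.6]{KY}.

\begin{proposition}[Condition (U) holds for almost all data]\label{pr:generic}
Let $g$, $S$ and $\phi$ be semialgebraic. There is a Lebesgue null set $Z\subset\R^m$, independent of $h$, such that for $b\notin Z$ the model \eqref{eq:fit} satisfies (U) at every point of $\dom\phi$.
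\end{proposition}
\begin{proof}
Partition $\dom\phi$ and $\R^m$ as in Fact~\ref{ft:strat}, for $\phi$ and $g$ respectively. For each pair of strata $M,M'$, consider the map $M\times M'\ni(x,z)\mapsto S(x)-z$. Let $Z$ be the union of the sets of critical values of these finitely many maps. It is null.

Let $b\notin Z$, $x\in M$ and $z=S(x)-b\in M'$. Write two multipliers at $x$ as $\nabla h(x)+S'(x)^*\lambda_i$ with $\lambda_i\in\dL g(z)$. By Fact~\ref{ft:strat}, $\lambda:=\lambda_1-\lambda_2$ is normal to $M'$ at $z$, and $S'(x)^*\lambda$ is normal to $M$ at $x$. So $\lambda$ is orthogonal to the range of the differential at $(x,z)$, which is $\R^m$. Hence $\lambda=0$.
\end{proof}

This is a standard transversality argument. Stronger generic properties are obtained in~\cite{DIL} by also adding a linear perturbation to the cost. Perturbing $b$ alone does not remove the nonstationary points that have a multiplier; see Example~\ref{ex:fail}.

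\section{Proximal variable smoothing algorithm with corrector steps}\label{sec:alg}
Fix a smoothing function and parameters $\mu_n\in(0,\tilde\mu]$ with $\mu_n\searrow0$ and $\sum_n\mu_n=+\infty$. Write $F_n=\Fs{\mu_n}$ and $J_n=F_n+\phi$.

\begin{algo}\label{alg}
Choose $x_1\in\dom\phi$, $c\in(0,\frac12)$, $\rho,\theta\in(0,1)$, $\gi\in(0,\gamma_\phi)$ and integers $N_n\ge0$. Set $\Sigma\leftarrow0$. For $n=1,2,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Put $R_1=J_1(x_1)$. For $n>1$, choose $\theta_n\in[\theta,1]$ and put
\[R_n=\theta_nJ_n(x_n)+(1-\theta_n)\bigl(R_{n-1}+\kappa(\mu_{n-1}-\mu_n)\bigr).\]
\item Put $v_n=\nabla F_n(x_n)$. For $\gamma=\gi,\rho\gi,\rho^2\gi,\dots$, pick $y\in P_\gamma(x_n,v_n)$, until
\begin{equation}\label{eq:armijo}
J_n(y)\le R_n-c\|y-x_n\|^2/\gamma.
\end{equation}
Call the accepted pair $(y_n,\gamma_n)$. Put $r_n=\|y_n-x_n\|/\gamma_n$ and $\Sigma\leftarrow\Sigma+\gamma_nr_n^2$.
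\item If $r_n^2>\Sigma$, put $x_{n+1}=y_n$. Otherwise call $n$ a \emph{checkpoint}, reset $\Sigma\leftarrow0$, and let $x_{n+1}$ minimize $J_n$ over $\{y_n\}\cup Q(x_n,v_n,N_n)$.
\end{enumerate}
\emph{Corrector.} The finite set $Q(x,v,N)$ consists of all points $q_k$ generated as follows. For each $l=1,\dots,N$, put $\gamma=\rho^l\gi$, $\nu=\rho^l\mu_1/N$ and $z_0=x$. For $k=0,\dots,N^3$, and as long as $z_k\in U$, let
\begin{equation}\label{eq:corr}
q_k\in P_\gamma(z_k,v),\qquad u_k=\frac{z_k-q_k}{\gamma}-v,\qquad z_{k+1}=z_k-\frac{\gamma}{N^2}\bigl(\nabla\Fs\nu(z_k)+u_k\bigr).
\end{equation}
\end{algo}

Since $Q(x,v,0)=\emptyset$, the choice $N_n\equiv0$ gives exactly \cite[Alg.~1]{KY}. Each corrector step uses one gradient and one proximal point. We will need only $N_n\to\infty$, so the extra work per iteration may grow arbitrarily slowly.

The recursion \eqref{eq:corr} is gradient descent on $\Fs\nu+E_\gamma(\cdot,v)$. This function is the forward--backward envelope~\cite{TSP} with the gradient frozen at $v$. It is also the proximal augmented Lagrangian of~\cite{DKJ}, with a fixed multiplier.

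\begin{lemma}[Descent and stepsize bounds]\label{lm:basic}
Algorithm~\ref{alg} is well defined, and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $J_n(x_n)\le R_n$, $\sum_n\gamma_nr_n^2<+\infty$, and $J(x_n)$ converges to a finite limit. All cluster points of $(x_n)$ lie in $\dom\phi$.
\item For compact $K\subset U$, there are $\beta,\gamma_K>0$ and a compact convex set $K'$ with $K\subset K'\subset U$, such that if $x_n\in K$, then $\gamma_n\ge\beta\mu_n$ and $P_\gamma(x_n,v_n)\subset K'$ for all $\gamma\le\gamma_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We localize the argument of \cite[Lemma~5.1]{KY}. Put $\widehat R_n=R_n+\kappa\mu_n$. Assume inductively that $J_n(x_n)\le R_n$ and $\widehat R_n\le\widehat R_1$. Then $J(x_n)\le\widehat R_n\le\widehat R_1$.

Let $x_n\in K$, and let $K'\subset U$ be a compact convex neighborhood of $K$. We have $E_\gamma(x_n,v_n)\le\phi(x_n)\le\widehat R_1-\min_KF$. Lemmas~\ref{lm:grad} and~\ref{lm:prox}(b) give $\gamma_K\le\gi$, independent of $n$, such that all $y\in P_\gamma(x_n,v_n)$ with $\gamma\le\gamma_K$ lie in $K'$. For these, the descent lemma gives
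\[
J_n(y)\le J_n(x_n)-\Bigl(\frac1{2\gamma}-\frac{\varpi_{K'}}{2\mu_n}\Bigr)\|y-x_n\|^2.
\]
Thus \eqref{eq:armijo} holds once $\gamma\le\min\{\gamma_K,(1-2c)\mu_n/\varpi_{K'}\}$. Backtracking stops, and $\gamma_n$ is at least $\rho$ times this minimum. As $\mu_n\le\mu_1$, this gives (b).

Next, $J_n(x_{n+1})\le J_n(y_n)$ implies $J_{n+1}(x_{n+1})\le R_n+\kappa(\mu_n-\mu_{n+1})-c\gamma_nr_n^2$. By the definition of $R_{n+1}$,
\[
J_{n+1}(x_{n+1})\le R_{n+1},\qquad\widehat R_{n+1}\le\widehat R_n-\theta c\gamma_nr_n^2.
\]
This closes the induction. Since $\widehat R_n\ge\inf J$, the sequence $(\widehat R_n)$ converges and $\sum_n\gamma_nr_n^2<+\infty$. The identity
\[\widehat R_n-\widehat R_{n+1}=\theta_{n+1}\bigl(\widehat R_n-\kappa\mu_{n+1}-J_{n+1}(x_{n+1})\bigr)\]
shows that $J_n(x_n)$, and hence $J(x_n)$, has the same limit. The last claim in (a) follows from lower semicontinuity of $J$.
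\end{proof}

The next lemma removes two restrictions of \cite[Thm.~5.3]{KY}. Its first step shows that the checkpoints see all cluster points. Its second step uses the \emph{rejected} trial points in place of outer semicontinuity of $\dL\phi$.

\begin{lemma}[Every cluster point has a multiplier]\label{lm:cluster}
Let $\xb$ be a cluster point of $(x_n)$. Then $J(x_n)\to J(\xb)$, and along an infinite set of checkpoints,
\[x_n\to\xb,\qquad r_n\to0,\qquad v_n\to v\quad\text{for some }v\in\Lambda(\xb).\]
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $m$ be $1$ or the successor of a checkpoint, and put $T_m=\sum_{j\ge m}\gamma_jr_j^2$. Suppose that none of $m,\dots,n-1$ is a checkpoint. With $\Sigma_k=\sum_{j=m}^k\gamma_jr_j^2$, we have $r_k^2>\Sigma_k$, and hence $\Sigma_k>0$, for $m\le k<n$. Therefore
\begin{equation}\label{eq:length}
\sum_{k=m}^{n-1}\|x_{k+1}-x_k\|=\sum_{k=m}^{n-1}\frac{\Sigma_k-\Sigma_{k-1}}{r_k}\le\sum_{k=m}^{n-1}2\bigl(\sqrt{\Sigma_k}-\sqrt{\Sigma_{k-1}}\bigr)\le2\sqrt{T_m}.
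\end{equation}
If there were no checkpoint from $m$ on, then $x_n\to\xb\in U$ by \eqref{eq:length}. For large $n$ we would have $\gamma_nr_n^2\ge\beta\mu_n\Sigma_m$, contradicting Lemma~\ref{lm:basic}(a). So there are infinitely many checkpoints.

Given $j$, let $n\ge j$ be the first checkpoint from $j$ on, and let $m$ be the successor of the preceding one. Then $\|x_n-x_j\|\le2\sqrt{T_m}$ and $r_n^2\le T_m$. Moreover $T_m\to0$ as $j\to\infty$. Hence $x_n\to\xb$ and $r_n\to0$ along an infinite set $\mathcal N$ of checkpoints. Along $\mathcal N$ we also have $y_n\to\xb$. By Lemma~\ref{lm:grad} we may assume that $v_n\to v$ and $\gamma_n\to\bar\gamma\ge0$ along $\mathcal N$.

\emph{Step 2.} We claim that $\limsup_{\mathcal N}\phi(y_n)\le\phi(\xb)$. If $\bar\gamma>0$, this follows by using $\xb$ as a competitor for $y_n$.

Let $\bar\gamma=0$. Apply Lemma~\ref{lm:basic}(b) to a ball $K\subset U$ centered at $\xb$, and let $G$ bound all $\|\nabla F_n\|$ on $K'$. Fix $\gamma=\rho^l\gi\le\gamma_K$. For large $n\in\mathcal N$, some $y\in P_\gamma(x_n,v_n)$ was rejected. Put $d=\|y-x_n\|$. The failure of \eqref{eq:armijo}, together with $R_n\ge J_n(x_n)$, gives
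\[\phi(x_n)\le\phi(y)+Gd+cd^2/\gamma.\]
Using $\xb$ as a competitor for $y$ gives
\[\phi(y)-Gd+d^2/(2\gamma)\le\phi(\xb)+o(1).\]
Add these inequalities and maximize over $d$. The result is
\[\limsup_{\mathcal N}\phi(x_n)\le\phi(\xb)+\frac{2G^2\gamma}{1-2c}.\]
Let $l\to\infty$. The claim follows from $\phi(y_n)\le\phi(x_n)+G\|y_n-x_n\|$.

\emph{Step 3.} Apply Lemma~\ref{lm:mult} with $z=x_n$, $q=y_n$, $a=v_n$ and $u=(x_n-y_n)/\gamma_n-v_n$. It gives $v\in\Lambda(\xb)$. Finally, $J(x_{n+1})\le J(y_n)+\kappa\mu_n$, so $\lim J(x_n)\le J(\xb)$ by Step 2. Lower semicontinuity gives the reverse inequality.
\end{proof}

We now give an algorithmic counterpart of Theorem~\ref{th:sum}.

\begin{lemma}[Uniform descent of the corrector]\label{lm:corr}
Let $\xb\in\dom\phi$ and $v\in\Lambda(\xb)$ satisfy $\rho\,\sigma(\xb,v)^2>\Gamma(\xb,v)$. There are $\tau>0$, an integer $N_0$ and a neighborhood $V$ of $(\xb,v)$ with the following property. For all $(x,v')\in V$ and $N\ge N_0$, and for any choice of the proximal points, some $q\in Q(x,v',N)$ satisfies $J(q)\le J(\xb)-\tau$.
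\end{lemma}
\begin{proof}
\emph{Step 1: constants.} Let $D,W$ be as in \eqref{eq:DW}. Choose $0<s<\sigma(\xb,v)$ with $\rho s^2>\Gamma(\xb,v)$. For $\eps>0$ put $L=W+2\eps$ and $p(t)=Lt-t^2/2$. Fix $\eps$ so small that
\[2\lambda:=\rho s^2/2-p(D+2\eps)>0.\]
Note that $0<D+2\eps\le L$, so $p(D+2\eps)>0$. Take $\delta$ as in Lemma~\ref{lm:mult}, so small that $F-\ip{v}{\cdot}$ is $(W+\eps)$-Lipschitz on $B:=B(\xb,\delta)$. Let $G$ bound all $\|\nabla\Fs\mu\|$ on $B$. Put $C=G+\|v\|+\eps+2L$, and fix an integer $T\ge L^2/\delta^2$.

By Lemma~\ref{lm:prox}(b), all sufficiently small $\gamma$ satisfy $(1+TC)\gamma\le\delta$ and have the following property:
\begin{equation}\label{eq:local}
\left.\begin{gathered}
\|z-\xb\|\le(1+TC)\gamma,\quad\|v'-v\|\le\eps,\\
F(z)+E_\gamma(z,v')\le J(\xb),\quad q\in P_\gamma(z,v')
\end{gathered}\right\}
\ \Longrightarrow\ q\in B,\quad\phi(q)\le\phi(\xb)+\delta.
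\end{equation}
Indeed, the hypotheses give $E_\gamma(z,v')\le\phi(\xb)+O(\gamma)$. Hence $\|q-z\|=O(\sqrt\gamma)$ and $\phi(q)\le\phi(\xb)+O(\sqrt\gamma)$.

By Lemma~\ref{lm:prox}(d), we can fix such a $\gamma=\rho^l\gi$, $l\ge1$, with $E_\gamma(\xb,v)<\phi(\xb)-\rho s^2\gamma/2$. By continuity, all $(x,v')$ in a neighborhood $V$ of $(\xb,v)$ satisfy
\[
\|x-\xb\|\le\gamma,\qquad\|v'-v\|\le\eps,\qquad F(x)+E_\gamma(x,v')<J(\xb)-\rho s^2\gamma/2.
\]
Choose $N_0\ge\max\{l,T\}$ such that, for all $N\ge N_0$, the numbers $\nu=\rho^l\mu_1/N$ and $\alpha=\gamma/N^2$ satisfy
\[\nu\le\delta,\qquad\kappa\nu\le\lambda\gamma,\qquad\alpha(\varpi_B/\nu+1/\gamma)\le1.\]
Put $\tau=\lambda\gamma$.

\emph{Step 2: induction.} Consider \eqref{eq:corr} for this $l$, with input $(x,v')\in V$ and $N\ge N_0$. Suppose that $J(q_k)>J(\xb)-\lambda\gamma$ for all generated $q_k$. Put $A=\Fs\nu+E_\gamma(\cdot,v')$. We prove, for $0\le k\le TN^2$, that
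\begin{equation}\label{eq:ind}
\|z_k-\xb\|\le\gamma+k\alpha C,\qquad A(z_k)<J(\xb)-\rho s^2\gamma/2-k\alpha\delta^2/2.
\end{equation}
This holds for $k=0$. Assume it for some $k\le TN^2$. Since $F\le\Fs\nu+\lambda\gamma$ and $\lambda<\rho s^2/2$, \eqref{eq:local} applies to $(z_k,q_k)$. Put $e_k=\|q_k-z_k\|/\gamma$. As $F-\ip{v'}{\cdot}$ is $L$-Lipschitz on $B$,
\begin{equation}\label{eq:true}
J(q_k)\le A(z_k)+\lambda\gamma+\gamma\,p(e_k).
\end{equation}
Together with our supposition and \eqref{eq:ind}, this gives $p(e_k)>p(D+2\eps)>0$. Hence
\[D+2\eps<e_k<2L.\]
The lower bound yields $\|-u_k-v\|\ge e_k-\eps>D+\eps$, so $\dist(-u_k,\Lambda(\xb))>\eps$. By Lemma~\ref{lm:mult}, the vector $w_k:=\nabla\Fs\nu(z_k)+u_k$ must then satisfy $\|w_k\|>\delta$. The upper bound yields $\|w_k\|\le C$.

If $k<TN^2$, the first inequality in \eqref{eq:ind} follows for $k+1$, and so $z_{k+1}\in B\subset U$. The descent lemma for $\Fs\nu$ and Lemma~\ref{lm:prox}(a) give
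\[
A(z_{k+1})\le A(z_k)-\alpha\|w_k\|^2+\frac{\alpha^2}{2}\Bigl(\frac{\varpi_B}{\nu}+\frac1\gamma\Bigr)\|w_k\|^2\le A(z_k)-\frac{\alpha\delta^2}{2}.
\]
This completes the induction.

\emph{Step 3: contradiction.} For $k=TN^2\le N^3$ we have $k\alpha\delta^2\ge L^2\gamma$, while $p\le L^2/2$ everywhere. So \eqref{eq:ind} and \eqref{eq:true} give $J(q_k)<J(\xb)-\rho s^2\gamma/2+\lambda\gamma\le J(\xb)-\lambda\gamma$, contrary to the supposition.
\end{proof}

\begin{theorem}[Convergence analysis of Algorithm~\ref{alg}]\label{th:alg}
Under Assumption~\ref{as:basic}, let $\xb$ be any cluster point of a sequence generated by Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item For every choice of $(N_n)$, including $N_n\equiv0$, we have $J(x_n)\to J(\xb)$ and $0\in\dL F(\xb)+\dL\phi(\xb)$. If $F$ and $\phi$ are lower regular at $\xb$, then $\xb$ is F-stationary.
\item If $N_n\to\infty$, then $\rho\,\sigma(\xb,v)^2\le\Gamma(\xb,v)$ for some $v\in\Lambda(\xb)$. If in addition $F$ is lower regular at $\xb$, then
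\begin{equation}\label{eq:slope}
\liminf_{y\to\xb,\ y\neq\xb}\frac{J(y)-J(\xb)}{\|y-\xb\|}\ge-\sqrt{\frac2\rho\,\diam\Lambda(\xb)\,\diam\dL F(\xb)}.
\end{equation}
\item If $N_n\to\infty$ and Assumption~\ref{as:point} holds at $\xb$, then $\xb$ is F-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) follows from Lemma~\ref{lm:cluster} and Fact~\ref{ft:sub}.

(b) Take the checkpoints and the multiplier $v$ from Lemma~\ref{lm:cluster}. Suppose that $\rho\,\sigma(\xb,v)^2>\Gamma(\xb,v)$. By Lemma~\ref{lm:corr} and Step~3 of the algorithm, $J(x_{n+1})\le J(\xb)-\tau+\kappa\mu_n$ at all but finitely many of these checkpoints. This contradicts $J(x_n)\to J(\xb)$. If $F$ is lower regular at $\xb$, then $v\in\dF F(\xb)$, so the left side of \eqref{eq:slope} is at least $-\sigma(\xb,v)$.

(c) Use (a) in case (R) and \eqref{eq:slope} in case (U).
\end{proof}

Proposition~\ref{pr:generic} and Theorem~\ref{th:alg}(c) give the following.

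\begin{corollary}[Data fitting with an arbitrary semialgebraic regularizer]\label{co:fit}
Let $F$ be given by \eqref{eq:fit}, with $g$, $S$ and $\phi$ semialgebraic, and let $N_n\to\infty$. For all $b$ outside a Lebesgue null set, and whenever Assumption~\ref{as:basic} holds, every cluster point of every run of Algorithm~\ref{alg} is F-stationary.
\end{corollary}

For instance, $g$ may be the $\ell_1$, MCP or SCAD loss, $S$ may be linear or quadratic, and $\phi$ may be the indicator function of a rank or cardinality constraint. The exceptional set is avoided almost surely if $b$ has a density.

\begin{example}[The corrector is needed in case (U)]\label{ex:fail}
On $\R^3$, let $F(\xi)=\xi_1^2/2-\xi_2+|\xi_2-\xi_3|$. Let $\phi$ be the indicator function of
\[\bigl(([0,1]\times\{0\})\cup(\{0\}\times[0,1])\bigr)\times\R.\]
The function $F$ is convex. Every subgradient of $\phi$ has third coordinate zero, so $\Lambda(0)\subset\{(0,-1,0)\}$. Thus Assumption~\ref{as:point} holds at the origin. The origin is not F-stationary, since $J(0,t,t)=-t$ for $t\in[0,1]$.

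Smooth $|\cdot|$ by its Moreau envelope. Take $N_n\equiv0$, $\theta_n\equiv1$, $\gi\le1$, $\mu_n=c^2/n$ and $x_1=(c,0,0)$. We show by induction that $x_n=(a_n,0,0)$ with $c/n\le a_n\le c$.

Write $a=a_n$. A trial point is a projection of $((1-\gamma)a,\gamma,0)$. It is $((1-\gamma)a,0,0)$ if $\gamma<a/(1+a)$ and $(0,\gamma,0)$ if $\gamma>a/(1+a)$; at equality it is either one. The first point passes \eqref{eq:armijo}, because $\gamma-\gamma^2/2\ge c\gamma$. The second fails: since $a\le c$ and $\mu_n\le ca$,
\[
J_n(x_n)-J_n(0,\gamma,0)\le\frac{a^2+\mu_n}{2}\le ca<c\,\frac{a^2+\gamma^2}{\gamma}.
\]
Hence $a_{n+1}=(1-\gamma_n)a_n$, with
\[\min\Bigl\{\gi,\frac{\rho a_n}{1+a_n}\Bigr\}\le\gamma_n\le\frac{a_n}{1+a_n}.\]
The upper bound gives $1/a_{n+1}\le1/a_n+1$, which completes the induction. The lower bound gives $a_n\to0$.

So the algorithm of~\cite{KY} converges to the origin, although $\M^{F_n,\phi}_{\gamma_n}(x_n)\le a_n\to0$. After a translation in $\xi_3$, the same happens with $|\xi_2-\xi_3-b|$ for every $b$. By Theorem~\ref{th:alg}(c), this cannot happen when $N_n\to\infty$.
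\end{example}

\section{Concluding remarks}\label{sec:end}
For lower regular $F$, the gradient mapping-type measure detects F-stationarity wherever $\phi$ is lower regular or the multiplier is unique. The original proximal variable smoothing algorithm attains F-stationarity at all cluster points of the first kind, and the corrected algorithm at all cluster points of either kind.

When $\phi$ is irregular and there are several multipliers, the characterization can fail (Remark~\ref{rm:two}), and for the algorithm we prove the bound \eqref{eq:slope} rather than F-stationarity. We have not bounded the number of corrector steps needed for a given accuracy. Such a bound would require a modulus in Lemma~\ref{lm:mult}. It would also be natural to ask whether a Lipschitz modulus there yields proximal stationarity.

\appendix
\section{Basic facts on variational analysis}\label{app}

\begin{fact}[{Subdifferential calculus \cite[Prop.~8.7, Thm.~9.13, Cor.~10.9, Exe.~10.10]{RW}}]\label{ft:sub}
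On $U$, the mapping $\dL F$ has nonempty compact values and is locally bounded and outer semicontinuous. For $x\in U$, $v\in\X$ and $L>\max_{v'\in\dL F(x)}\|v'-v\|$, the function $F-\ip{v}{\cdot}$ is $L$-Lipschitz near $x$. If $\psi$ is proper, lower semicontinuous and finite at $x$, then
\[\dF F(x)+\dF\psi(x)\subset\dF(F+\psi)(x)\subset\dL F(x)+\dL\psi(x).\]
\end{fact}

\begin{fact}[{Proximity operator \cite[Thm.~1.25, Exm.~5.23]{RW}}]\label{ft:prox}
For $\gamma\in(0,\gamma_\phi)$, the function $E_\gamma$ is finite and continuous on $\X\times\X$. The mapping $P_\gamma$ has nonempty values, is locally bounded and has a closed graph.
\end{fact}

\begin{fact}[Semialgebraic stratification]\label{ft:strat}
Let $\psi$ be proper, lower semicontinuous and semialgebraic. Then $\dom\psi$ has a finite partition into semialgebraic $C^1$ manifolds such that the difference of any two elements of $\dL\psi(x)$ is normal at $x$ to the manifold containing $x$. This follows from the projection formula of~\cite{BDLS}. By the semialgebraic Sard theorem, the critical values of a semialgebraic $C^1$ map from such a manifold, or from a product of two of them, into $\R^m$ form a null set.
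\end{fact}

\end{document}
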